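\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[hidelinks]{hyperref}
\usepackage{braket}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newtheorem*{remarks}{Remarks}

\DeclareMathOperator{\E}{\mathrm{E}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}

\title{Optimal compression with non-adaptive quantum retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A string $x\in\{0,1\}^m$ with at most $n\le m/2$ ones is to be stored in $s$ classical bits so that each $x_i$ can be recovered with certainty by $t$ quantum probes. We show that for all $1\le t\le\log(m/n)$ the least possible $s$ is $\Theta(tn^{1-1/t}m^{1/t})$, with absolute constants, and that this is achieved with all probes made in parallel. Thus the lower bound of Radhakrishnan, Sen and Venkatesh is tight, and adaptivity saves at most a constant factor. The previous non-adaptive quantum bound was quadratically worse in its dependence on $n$. If an error $n/m\le\epsilon<1/2$ is allowed and $t\le\log(1/\epsilon)$, we show that the optimal space is $n\epsilon^{-1/t}$ up to a factor polylogarithmic in $m/n$, again with or without adaptivity. The schemes use random graphs and are not explicit.
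\end{abstract}

\section{Introduction}

We study the compression of sparse strings when individual bits must remain accessible. A string $x\in\{0,1\}^m$ with at most $n$ ones is represented by a string $y\in\{0,1\}^s$. A quantum algorithm is given $i\in[m]$, probes $y$ in superposition $t$ times, and must output $x_i$ with probability $1$. Write $s_Q(m,n,t)$ for the least $s$ that allows this, and $s_{QN}(m,n,t)$ for the least $s$ when the probes must be \emph{non-adaptive}, that is, made in parallel. Logarithms are to base $2$.

Radhakrishnan, Sen and Venkatesh~\cite{RSV} proved that, for $t\le\log(m/n)$,
\begin{equation}\label{eq:lb}
s_Q(m,n,t)=\Omega\left(tn^{1-1/t}m^{1/t}\right).
\end{equation}
Our main result is that non-adaptive schemes meet this bound over its whole range.

\begin{theorem}\label{thm:main}
For all $m$, $1\le n\le m/2$ and $1\le t\le\log(m/n)$,
\[
s_{QN}(m,n,t)=O\left(tn^{1-1/t}m^{1/t}\right).
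\]
Hence both $s_Q(m,n,t)$ and $s_{QN}(m,n,t)$ are $\Theta(tn^{1-1/t}m^{1/t})$. The implied constants are absolute.
\end{theorem}

\begin{remarks}
\begin{enumerate}
\item[(a)] The closest earlier results are due to Dhamapurkar, Garg, Paraashar and Radhakrishnan~\cite{DGPR}, who showed
\begin{align}
s_Q(m,n,t)&=O\left(n^{1-1/t}m^{1/t}\log^{1-1/t}(m/n)\right),\label{eq:oldA}\\
s_{QN}(m,n,t)&=O\left(tn^{2(1-1/t)}m^{1/t}\log^{1-1/t}(m/n)\right).\label{eq:oldN}
\end{align}
Theorem~\ref{thm:main} strengthens both. For two probes, \eqref{eq:oldN} gives no compression once $n\ge\sqrt m$. Our bound is $O(\sqrt{mn})$, which is $o(m)$ whenever $n=o(m)$.
\item[(b)] For $t>\log(m/n)$ both quantities are $\Theta(n\log(m/n))$. The upper bound is the case $t=\lfloor\log(m/n)\rfloor$ of the theorem, and every scheme needs $\log\binom mn$ bits.
\item[(c)] For $2\le t\le\sqrt{\log(m/n)}$, our scheme makes $t-1$ classical probes and just one quantum probe, which is a superposition over $O(t^4)$ locations.
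\end{enumerate}
\end{remarks}

The same method applies when errors are allowed. Let $s^\epsilon_Q$ and $s^\epsilon_{QN}$ be the corresponding minima when, for every $x$ and $i$, the answer may be wrong with probability at most $\epsilon<1/2$.

\begin{theorem}\label{thm:error}
Let $1\le n\le m/2$, $n/m\le\epsilon<1/2$ and $1\le t\le\log(1/\epsilon)$, and put $\delta=\epsilon^{1/t}$. Then
\[
\frac{n\log(m/n)}{8e\,\delta\log(1/\delta)}\le s^\epsilon_Q(m,n,t)\le s^\epsilon_{QN}(m,n,t)=O\left(\frac{n\log^7(m/n)}{\delta}\right).
\]
The scheme that gives the upper bound never errs when $x_i=1$.
\end{theorem}

\begin{remarks}
\begin{enumerate}
\item[(a)] The lower bound of~\cite{RSV}, valid for $n/m<\epsilon<2^{-3t}$, has $\delta^{1/6}\log(1/\delta)$ in the denominator. The upper bound noted there is the classical $O(n\delta^{-4}\log m)$, or $O(n\delta^{-2}\log m)$ for one probe~\cite{BMRV}. Theorem~\ref{thm:error} shows that the right power of $1/\delta$ is $1$, but leaves a gap polylogarithmic in $m/n$.
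\item[(b)] An error $\epsilon\le n/m$ saves at most a constant factor over Theorem~\ref{thm:main} (see Lemma~\ref{lm:lower}).
\end{enumerate}
\end{remarks}

\subsection*{Earlier work and the significance of the new bounds}

Our problem is static set membership in the bit-probe model. Buhrman, Miltersen, Radhakrishnan and Venkatesh~\cite{BMRV} studied its classical trade-offs, and Pagh~\cite{Pagh} obtained space $O(n\log(m/n))$ with $O(\log(m/n))$ classical probes. The quantum version was introduced in~\cite{RSV}. Dhamapurkar, Pawar and Radhakrishnan~\cite{DPR} showed that two quantum probes are stronger than two classical ones. The bound \eqref{eq:oldA} then brought adaptive schemes within a logarithmic factor of \eqref{eq:lb}, while a polynomial gap remained for non-adaptive schemes.

\smallskip
\noindent\emph{Classical versus quantum:}
Two non-adaptive classical probes need $m$ bits for every $n\ge2$~\cite{BMRV}. For fixed $t\ge5$, the best general non-adaptive classical bound we know of is $O(n(m/n)^{1/\lfloor(t-1)/2\rfloor})$~\cite{GR17,BKST}. Theorem~\ref{thm:main} reaches this space with fewer than half as many probes. Moreover, for $t\ge3$ and $n\ge4^t$, even adaptive deterministic schemes need $\Omega(m^{(1-4^t/n)/(t-1)})$ bits~\cite{GR15}. For fixed $t$ and fixed $n>t4^t$, this exponent exceeds $1/t$. So a single quantum probe on a constant number of locations already gives a polynomial advantage over all deterministic classical $t$-probe schemes.

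\smallskip
\noindent\emph{Adaptive versus non-adaptive:}
The adaptive scheme of~\cite{DGPR} deals with collisions in memory by first reading a pointer. The non-adaptive scheme cannot follow pointers. It requires instead that in every set of $n$ indices, \emph{each} index has half of its cells to itself, and this requirement produces the factor $n^2$. We let indices share cells. The indices are written one after another, and each finds a few of its cells already fixed. We use a code that can be completed around these cells and still be read exactly by one probe, although the reader does not know which cells they were. In its simplest form this gives the following.

\begin{theorem}\label{thm:retrieval}
For $1\le n\le m/2$, there is a one-probe quantum query algorithm on a memory of $O(n\log^7(m/n))$ bits with the following property. For every $A\subseteq[m]$ with $|A|\le n$ and every $x\in\{0,1\}^A$, the memory can be set so that the algorithm outputs $x_i$ with probability $1$ for every $i\in A$.
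\end{theorem}

Here the algorithm does not depend on $A$, and nothing is promised for $i\notin A$. Some such relaxation is necessary, since answering all queries exactly with one probe takes $m$ bits~\cite{RSV}.

\smallskip
\noindent\emph{Origins of the techniques:}
Putting a Bloom filter~\cite{Bloom} in front of a structure that handles its survivors is an idea used in~\cite{GR15}. Trusting a quantum probe only when a parallel classical probe permits it comes from~\cite{DGPR}. Writing keys in a peeling order is standard in perfect hashing and retrieval~\cite{MWHC,CKRT}, and coding around stuck cells goes back to Kuznetsov and Tsybakov~\cite{KT}. Our exact code consists of extremal instances of Forrelation~\cite{Aaronson,AA}. Girish and Servedio~\cite{GS} showed that such instances, obtained from Maiorana--McFarland bent functions by a random linear change of variables, look locally random, and deduced a classical query lower bound. Lemma~\ref{lm:code} adapts their argument. The new step is to use this local freedom to overlap many instances in one memory. The lower bound in Theorem~\ref{thm:error} follows the powering argument of~\cite{RSV}, with diagonal dominance replaced by the trace estimate for rank used by Alon~\cite{Alon}.

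\section*{AI statement}
This paper, including its proofs, was produced by an AI system (Claude).

\section{Preliminaries}

Throughout, $1\le n\le m/2$ and $L=\log(m/n)\ge1$. Let $B(m,n)$ consist of the strings in $\{0,1\}^m$ with at most $n$ ones. A \emph{cell} is a memory location holding one bit. We often use the estimate $\binom ab\le(ea/b)^b$.

\begin{definition}[Compression schemes]
We use the model of~\cite{DGPR}. A scheme with space $s$ and $t$ probes assigns a string $y=y(x)\in\{0,1\}^s$ to each $x\in B(m,n)$, and a quantum circuit to each $i\in[m]$. The circuit contains at most $t$ oracle gates
\[
O_y:\ket j\mapsto(-1)^{y_j}\ket j,
\]
arbitrary unitaries that do not depend on $y$, and a final measurement with outcome in $\{0,1\}$. The scheme has \emph{error $\epsilon$} if for all $x$ and $i$ the outcome is $x_i$ with probability at least $1-\epsilon$. It is \emph{exact} if $\epsilon=0$. It is \emph{non-adaptive} if in each circuit the oracle gates act simultaneously on separate registers.
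\end{definition}

\begin{remark}
To read $y_j$ classically, we reserve a cell $j_0$ that always holds $0$ and apply $O_y$ to $(\ket{j_0}+\ket j)/\sqrt2$. Also, a one-probe algorithm for words of length $d$ can be run on any ordered list of $d$ distinct cells, by relabelling basis states. Each of our query algorithms runs one-probe algorithms side by side on unentangled registers and combines their outcomes classically.
\end{remark}

\subsection{Expander graphs}

A bipartite graph of left degree $D$ is given by a function $G:[m]\times[D]\to[R]$. The left vertices are indices and the right vertices are cells. We write $\Gamma(i)$ for the set of neighbors of $i$, and $\Gamma(T)=\bigcup_{i\in T}\Gamma(i)$. To avoid logarithmic losses, we ask for expansion only from sets that can actually occur.

\begin{definition}[Thin families]
Let $N$ and $c$ be positive integers. A family $\cA$ of subsets of $[m]$ is \emph{$(N,c)$-thin} if its members have size at most $N$ and, for each $1\le u\le N$, the number of $u$-element sets contained in some member of $\cA$ is at most $(eN/u)^{cu}$.
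\end{definition}

\begin{remark}
For $N\ge n$ and $c=\lceil L\rceil+1$, the family of \emph{all} sets of size at most $N$ is $(N,c)$-thin, because
\begin{equation}\label{eq:allsets}
\binom mu\le\left(\frac{eN}u\right)^u\left(\frac mN\right)^u\le\left(\frac{eN}u\right)^u2^{(c-1)u}\le\left(\frac{eN}u\right)^{cu}.
\end{equation}
\end{remark}

\begin{lemma}\label{lm:expander}
Let $\cA$ be $(N,c)$-thin and let $D\ge c$. There is a graph $G:[m]\times[D]\to[R]$ with $R\le16ND^2/c$, in which every index has $D$ distinct neighbors, such that for every $A\in\cA$:
\begin{enumerate}
\item[(i)] $|\Gamma(T)|>(D-c)|T|$ for every non-empty $T\subseteq A$;
\item[(ii)] $A$ can be ordered so that for each $i\in A$, at most $2c$ cells of $\Gamma(i)$ are adjacent to earlier elements of $A$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $D$ disjoint blocks of $w=\lceil2e^2ND/c\rceil\le16ND/c$ cells each. Choose $G(i,j)$ uniformly from the $j$-th block, independently for all $i$ and $j$.

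Fix a set $T$ of size $u$, and reveal the $uD$ values $G(i,j)$ with $i\in T$ one at a time. Whatever has been revealed so far, the next value repeats an earlier one with probability at most $u/w$. If $|\Gamma(T)|\le(D-c)u$, there are at least $cu$ repeats. The probability of this is at most
\[
\binom{uD}{cu}\left(\frac uw\right)^{cu}\le\left(\frac{eDu}{cw}\right)^{cu}\le\left(\frac u{2eN}\right)^{cu}.
\]
Since $\cA$ is thin, (i) fails for some $A\in\cA$ with probability at most $\sum_{u=1}^N2^{-cu}<1$. Fix a graph for which (i) holds.

For (ii), let $T\subseteq A$ be non-empty, and suppose that $b$ cells have exactly one neighbor in $T$. Counting edges gives $D|T|\ge b+2(|\Gamma(T)|-b)$, so $b>(D-2c)|T|$. Hence some $i\in T$ shares at most $2c$ of its cells with $T\setminus\{i\}$. Starting from $T=A$, place such an $i$ last, remove it, and repeat.
\end{proof}

\section{One-probe schemes}

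Call a set $C\subseteq\{0,1\}^d$ \emph{$k$-universal} if every assignment of bits to at most $k$ coordinates extends to a word in $C$. Suppose indices are processed in the order given by Lemma~\ref{lm:expander}(ii). Then each of them can complete its cells to a word of any $2c$-universal set of the right length, without changing anything written before. This section gives two such codes that suit a quantum reader. The first is read by the Forrelation algorithm, and the second by Fourier sampling.

\subsection{The exact one-probe scheme}

\begin{lemma}\label{lm:code}
For every integer $k\ge2$, there are an integer $d$ with $k\le d\le8k^4$, two $k$-universal sets $C_0,C_1\subseteq\{0,1\}^d$, and an algorithm that makes one probe to $O_z$ and outputs $b$ with probability $1$ whenever $z\in C_b$.
\end{lemma}

\begin{proof}
Let $q=2^p$ satisfy $k^2\le q<2k^2$. Put $V=\F_2^{2p}$ and $d=2|V|=2q^2$. Index the coordinates of $z$ by $\{0,1\}\times V$, and identify $z$ with the pair of functions $f,g:V\to\{\pm1\}$ given by $f(v)=(-1)^{z_{0,v}}$ and $g(v)=(-1)^{z_{1,v}}$. Let $H$ be the Hadamard transform on $2p$ qubits:
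\[
(Hf)(w)=\frac1q\sum_{v\in V}(-1)^{v\cdot w}f(v).
\]
Let $C_b$ be the set of pairs $(f,g)$ of $\pm1$-valued functions with $g=(-1)^bHf$.

\smallskip
\noindent\emph{The algorithm:}
Write $\ket f=\sum_vf(v)\ket v$. One probe on the uniform superposition produces the state $(\ket0\ket f+\ket1\ket g)/\sqrt d$. Apply $H$ to the second register, controlled on the first qubit being $0$. If $z\in C_b$, the result is
\[
\frac1{\sqrt d}\left(\ket0+(-1)^b\ket1\right)\ket{Hf}.
\]
Measuring the first qubit in the Hadamard basis gives $b$.

\smallskip
\noindent\emph{Universality:}
Fix $b$. Suppose the values of $f$ are prescribed on $P\subseteq V$ and those of $g$ on $P'\subseteq V$, where $|P|+|P'|\le k$. Let $U$ be an invertible $2p\times2p$ matrix over $\F_2$. For arguments $v$ of $f$ and $w$ of $g$, write
\[
Uv=(v_1,v_2),\qquad(U^{-1})^{\mathsf T}w=(w_1,w_2),\qquad v_1,v_2,w_1,w_2\in\F_2^p.
\]
Then $v\cdot w=v_1\cdot w_1+v_2\cdot w_2$.

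If $U$ is uniformly random and $v\ne v'$, then $U(v+v')$ is a uniformly random non-zero vector. So $v_2=v'_2$ with probability $(q-1)/(q^2-1)=1/(q+1)$. In the same way, if $w\ne w'$, then $w_1=w'_1$ with probability $1/(q+1)$. There are at most $\binom k2<q$ pairs within $P$ or within $P'$. We may therefore fix $U$ so that the vectors $v_2$ for $v\in P$ are distinct, and the vectors $w_1$ for $w\in P'$ are distinct. Since $k\le q$, there is a permutation $\pi$ of $\F_2^p$ that maps $\{v_2:v\in P\}$ to a set disjoint from $\{w_1:w\in P'\}$.

For a function $\gamma:\F_2^p\to\{\pm1\}$, define
\[
f(v)=(-1)^{v_1\cdot\pi(v_2)}\gamma(v_2).
\]
Then
\[
(Hf)(w)=\frac1q\sum_{v_2}(-1)^{v_2\cdot w_2}\gamma(v_2)\sum_{v_1}(-1)^{v_1\cdot(\pi(v_2)+w_1)}
=(-1)^{\pi^{-1}(w_1)\cdot w_2}\,\gamma(\pi^{-1}(w_1)).
\]
So $g=(-1)^bHf$ is $\pm1$-valued, and $(f,g)\in C_b$ for every $\gamma$. A prescribed value $f(v)$ determines $\gamma$ at the point $v_2$, and a prescribed value $g(w)$ determines $\gamma$ at the point $\pi^{-1}(w_1)$. These $|P|+|P'|$ points are distinct by the choice of $U$ and $\pi$. Hence some $\gamma$ meets all the requirements.
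\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:retrieval}]
Let $c=\lceil L\rceil+1$, and take $d$, $C_0$ and $C_1$ from Lemma~\ref{lm:code} with $k=2c$. By \eqref{eq:allsets}, Lemma~\ref{lm:expander} applies to the family of all sets of size at most $n$, with $D=d$. It gives a graph with $O(nd^2/c)=O(nL^7)$ cells. On query $i$, run the algorithm of Lemma~\ref{lm:code} on the cells $G(i,1),\ldots,G(i,d)$.

To store $x\in\{0,1\}^A$, go through $A$ in the order of Lemma~\ref{lm:expander}(ii). When $i$ is reached, at most $k$ of its cells have been written. Fill in the others to obtain a word of $C_{x_i}$. At the end, set all unwritten cells to $0$. No cell is overwritten, so every query $i\in A$ is answered correctly.
\end{proof}

\subsection{The one-probe scheme with one-sided error}

A compression scheme must also answer the queries for which nothing has been written. The cells of these indices will be almost all $0$. We therefore want a universal set that one probe can tell apart from all words of small weight.

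\begin{lemma}\label{lm:code2}
Let $k\ge2$ be an integer and $2^{-k}\le\delta\le1$. There are an integer $d$ with $k\le d\le8k^4/\sqrt\delta$, a $k$-universal set $C\subseteq\{0,1\}^d$, and a one-probe algorithm that accepts every $z\in C$ with probability $1$, and accepts every $z$ with at most $k$ ones with probability at most $\delta$.
\end{lemma}

\begin{proof}
Choose powers of two $q$ and $d$ with
\[
k^3\le q<2k^3,\qquad 2kq/\sqrt\delta\le d<4kq/\sqrt\delta.
\]
Since $4k/\sqrt\delta\le8^k\le q^k$, we have $q\le d\le q^{k+1}$. So the polynomials over $\F_q$ of degree at most $k$ have an $\F_2$-subspace $V$ of size $d$ that contains all the constants. Index the coordinates of $z$ by $V$. For each $\alpha\in\F_q$, the map $v\mapsto v(\alpha)$ is $\F_2$-linear from $V$ onto $\F_q$.

Let $W$ be the set of functions $v\mapsto\chi(v(\alpha))$, where $\alpha\in\F_q$ and $\chi$ is a non-trivial additive character of $\F_q$. These are non-trivial characters of $V$, and $|W|\le q^2$. The algorithm probes the uniform superposition over $V$ and measures in the basis of characters of $V$. It accepts if the outcome lies in $W$. A character $\psi$ is observed with probability $|\frac1d\sum_v(1-2z_v)\psi(v)|^2$. If $z$ has at most $k$ ones and $\psi$ is non-trivial, this is at most $(2k/d)^2$. Such a $z$ is therefore accepted with probability at most $4k^2q^2/d^2\le\delta$.

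Let $C$ consist of the words $z$ with $(-1)^{z_v}=\gamma(v(\alpha))$ for some $\alpha\in\F_q$ and some balanced $\gamma:\F_q\to\{\pm1\}$. A balanced $\gamma$ is a linear combination of non-trivial characters. So $v\mapsto(-1)^{z_v}$ lies in the span of $W$, and $z$ is accepted with probability $1$.

Finally, suppose $z$ is prescribed at $k$ or fewer polynomials. Two of them agree on at most $k$ points, and $k\binom k2<q$, so they take distinct values at some $\alpha$. For this $\alpha$, the requirements fix $\gamma$ at no more than $k\le q/2$ distinct points, and can be met by a balanced $\gamma$.
\end{proof}

\begin{lemma}\label{lm:onesided}
For $n/m\le\delta\le1$, there is a one-probe compression scheme with space $O(nL^7/\delta)$ that is always correct when $x_i=1$, and errs with probability at most $\delta$ when $x_i=0$.
\end{lemma}

\begin{proof}
Let $c=\lceil L\rceil+1$ and $k=2c$, so that $\delta\ge2^{-k}$. Take $d$ and $C$ from Lemma~\ref{lm:code2}. Apply Lemma~\ref{lm:expander} with $D=d$ to the family of all sets of size at most $2n$. The graph has $O(nd^2/c)=O(nL^7/\delta)$ cells. On query $i$, run the algorithm of Lemma~\ref{lm:code2} on the cells of $i$, and output $1$ exactly when it accepts.

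Given $x$, choose a set $S$ of exactly $n$ indices that contains its support. As in~\cite{BMRV,BKST}, we first bound the set of indices that overlap heavily with $S$:
\[
T=\{i\notin S:|\Gamma(i)\cap\Gamma(S)|>k\}.
\]
If $T$ had a subset $T'$ of size $n$, then $|\Gamma(S\cup T')|\le nd+n(d-2c)=2n(d-c)$, contradicting Lemma~\ref{lm:expander}(i). So $|S\cup T|\le2n$, and we can go through $S\cup T$ in the order of Lemma~\ref{lm:expander}(ii). If $x_i=1$, complete the cells of $i$ to a word of $C$. If $x_i=0$, set the unwritten cells of $i$ to $0$. At the end, set all remaining cells to $0$.

Each index with $x_i=1$ sees a word of $C$. Each index in $S\cup T$ with $x_i=0$ sees at most $k$ ones, since at most $k$ of its cells were written before its turn. All ones lie in $\Gamma(S)$, so each index outside $S\cup T$ also sees at most $k$ ones. Lemma~\ref{lm:code2} now gives the claim.
\end{proof}

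\section{The general schemes}

Because the error in Lemma~\ref{lm:onesided} is one-sided, repetition gives the $t$-probe scheme with error.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:error}]
Use Lemma~\ref{lm:onesided} with $\delta=\epsilon^{1/t}\ge n/m$. Run $t$ independent copies of its query algorithm in parallel on the same memory, and output the AND of their answers. If $x_i=1$, the output is always $1$. If $x_i=0$, it is $1$ with probability at most $\delta^t=\epsilon$.
\end{proof}

The exact scheme stores a string $M_1\circ M_2$. Classical probes into $M_1$ rule out all but a small set of candidates, and quantum probes into $M_2$ return $x_i$ for every candidate $i$. Using Theorem~\ref{thm:retrieval} for $M_2$ would lose logarithmic factors. We avoid this in two ways. First, the candidate sets form a family that is thin with $c=O(t)$, rather than $c=O(L)$. Second, when $t$ is large, we spread the collisions over several quantum probes and take a majority. We begin with the second point.

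\begin{lemma}\label{lm:majority}
Let $r$ and $h$ be positive integers, and let $\cA$ be $(N,rh)$-thin. There is a non-adaptive $r$-probe query algorithm on a memory of $O(rh^7N)$ bits with the following property. For every $A\in\cA$ and $x\in\{0,1\}^A$, the memory can be set so that the algorithm outputs $x_i$ with probability $1$ for every $i\in A$. Each probe is a superposition over $O(h^4)$ cells.
\end{lemma}

\begin{proof}
Take $d$, $C_0$ and $C_1$ from Lemma~\ref{lm:code} with $k=4h$. Apply Lemma~\ref{lm:expander} with $c=rh$ and $D=rd$. The number of cells is at most $16Nrd^2/h=O(rh^7N)$. Split the list $G(i,1),\ldots,G(i,D)$ into $r$ consecutive groups of $d$ cells. On query $i$, run the algorithm of Lemma~\ref{lm:code} on each group and output the majority of the $r$ outcomes, breaking ties arbitrarily.

To store $x$, go through $A$ in the order of Lemma~\ref{lm:expander}(ii). When $i$ is reached, at most $2rh$ of its cells have been written. Hence fewer than $r/2$ of its groups contain more than $4h$ written cells. Complete each of the other groups to a word of $C_{x_i}$. At the end, set all unwritten cells to $0$. For every $i\in A$, more than half of the groups return $x_i$ with probability $1$. So the majority is $x_i$, whatever the remaining groups return.
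\end{proof}

Now fix $2\le t\le L$, and set
\[
\ell=\lfloor L/t\rfloor+1,\qquad K=2^\ell,\qquad r=\lceil t/\ell\rceil,\qquad\kappa=\min\{t,\ell\}.
\]
We will make $r$ quantum probes and $t-r$ classical probes. Since $\ell\ge2$ and $t\ge2$, we have $r\le\lceil t/2\rceil\le2t/3$. Together with the definitions, this gives
\begin{equation}\label{eq:params}
(m/n)^{1/t}\le K\le2(m/n)^{1/t},\qquad t-r\ge t/3,\qquad K^{r-1}\le2^t,\qquad r\kappa\ge t.
\end{equation}
Given functions $\phi_1,\ldots,\phi_{t-r}:[m]\to[64nK]$, the \emph{candidates} for a set $S\subseteq[m]$ are the elements of
\[
A(S)=\{i\in[m]:\phi_j(i)\in\phi_j(S)\text{ for all }j\}.
\]
Note that $S\subseteq A(S)$.

\begin{lemma}\label{lm:filter}
The functions $\phi_j$ can be chosen so that the family $\cA=\{A(S):|S|=n\}$ is $(N,3t)$-thin for some $N\le10nK2^{-\kappa/2}$.
\end{lemma}

\begin{proof}
Put $F=\lceil8nK2^{-\kappa/2}\rceil$ and $N=n+F$. Since $\kappa\le\ell$, we have $K2^{-\kappa/2}\ge\sqrt K\ge1$. Hence
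\[
8n\sqrt K\le F\le N\le10nK2^{-\kappa/2}.
\]

\noindent\emph{The size of $A(S)$:}
Choose all values $\phi_j(i)$ uniformly and independently. Fix $S$ of size $n$, and condition on the values taken on $S$. Each $i\notin S$ then lies in $A(S)$ independently, with probability at most $p=(64K)^{-(t-r)}$. By \eqref{eq:params},
\[
mp\le nK^r\,64^{-(t-r)}\le nK\cdot2^t\cdot4^{-t}=nK2^{-t}.
\]
Using $\kappa\le t$, we get
\[
\Pr\left[|A(S)\setminus S|\ge F\right]\le\left(\frac{emp}F\right)^F\le\left(\frac e8\,2^{\kappa/2-t}\right)^F\le2^{-tF/2}.
\]
There are $\binom mn\le(eK^t)^n\le2^{2t\ell n}$ choices for $S$, and $F\ge8n2^{\ell/2}>4\ell n$. By the union bound, we can fix the functions so that $|A(S)|\le N$ for every $S$ of size $n$.

\smallskip
\noindent\emph{The number of subsets:}
We have $m/n\le K^t\le(N/n)^{2t}$. For $1\le u\le n$, this gives
\[
\binom mu\le\left(\frac{en}u\cdot\frac mn\right)^u\le\left(\frac{eN}u\right)^{2tu}.
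\]
For $n\le u\le N$, the number of $u$-element sets contained in some $A(S)$ is at most
\[
\binom mn\binom Nu\le\left(\frac{eN}n\right)^{2tn}\left(\frac{eN}u\right)^u\le\left(\frac{eN}u\right)^{(2t+1)u},
\]
where the last step holds because $(eN/u)^u$ is increasing for $0<u\le N$. As $2t+1\le3t$, the family is $(N,3t)$-thin.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $t=1$, store $x$ itself. For $2\le t\le L$, fix functions as in Lemma~\ref{lm:filter}. Since $r\kappa\ge t$, the family $\cA$ is $(N,rh)$-thin for $h=3\kappa$. Fix the query algorithm that Lemma~\ref{lm:majority} provides for it. None of these choices depends on the string to be stored.

Given $x\in B(m,n)$, choose a set $S$ of exactly $n$ indices that contains its support. The string $M_1$ consists of $t-r$ arrays of $64nK$ bits, the $j$-th being the characteristic vector of $\phi_j(S)$. The string $M_2$ stores the restriction of $x$ to $A(S)$, as in Lemma~\ref{lm:majority}. On query $i$, the following $t$ probes are made in parallel.
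\begin{description}
\item[Probes into $M_1$:] For $j=1,\ldots,t-r$, read position $\phi_j(i)$ of the $j$-th array. Let $a$ be the AND of these bits. Then $a=1$ exactly when $i\in A(S)$.
\item[Probes into $M_2$:] Run the $r$-probe algorithm of Lemma~\ref{lm:majority}, and let $b$ be its output.
\end{description}
The answer is $a\wedge b$. If $i\in A(S)$, then $a=1$ and $b=x_i$ with probability $1$. If $i\notin A(S)$, then $x_i=0$ and $a=0$. So the scheme is exact.

For the space, we have $|M_1|=64(t-r)nK$ and
\[
|M_2|=O(r\kappa^7N)=O\left(rnK\cdot\kappa^72^{-\kappa/2}\right)=O(rnK),
\]
because $\kappa^72^{-\kappa/2}$ is bounded by an absolute constant. The total, including the reserved cell, is $O(tnK)$, which is $O(tn^{1-1/t}m^{1/t})$ by \eqref{eq:params}. The matching lower bound is \eqref{eq:lb}; it also follows from Lemma~\ref{lm:lower} below with $\beta=n/m$.
\end{proof}

\begin{remark}
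If $2\le t\le\sqrt L$, then $\ell>t$, so $r=1$ and $h=3t$. The scheme then makes a single quantum probe, on $O(t^4)$ cells, as stated in the introduction.
\end{remark}

\section{The lower bound for schemes with error}

\begin{lemma}\label{lm:lower}
Let $n/m\le\beta\le1/2$ and $1\le t\le\log(1/\beta)$. Every $t$-probe scheme, adaptive or not, whose error $\epsilon<1/2$ is at most $\beta$ uses space
\[
s\ge\frac{tn\,\beta^{-1/t}}{8e}\cdot\frac L{\log(1/\beta)}.
\]
\end{lemma}

\begin{proof}
For an $n$-element set $S$, let $y_S$ be the string stored for the characteristic vector of $S$. Since $\epsilon<1/2$, these strings are distinct, so $s\ge\log\binom mn\ge nL$. Put
\[
\lambda=\left\lfloor\frac L{\log(1/\beta)}\right\rfloor\ge1,\qquad\Delta=\lambda tn.
\]
Then $\beta^\lambda\ge n/m$ and $\Delta\le nL\le s$.

Let $v_i(y)$ be the final state of the circuit for $i$ with oracle $O_y$, projected onto the subspace for outcome $1$. Thus $\|v_i(y)\|^2$ is the probability of outcome $1$. Each oracle gate multiplies amplitudes by factors of the form $1-2y_j$. So the coordinates of $v_i(y)$ are polynomials in $y$ of degree at most $t$, as observed in~\cite{BBCMW}. For $i\in S$, define
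\[
g_{S,i}(y)=\frac{\braket{v_i(y_S)|v_i(y)}}{\|v_i(y_S)\|^2}.
\]
This is a complex polynomial of degree at most $t$, with $g_{S,i}(y_S)=1$. Since $\|v_i(y_S)\|^2\ge1/2$, the Cauchy--Schwarz inequality gives $|g_{S,i}(y)|^2\le2\|v_i(y)\|^2$. In particular, $|g_{S,i}(y_T)|^2$ is at most $2$ for every $n$-element set $T$, and at most $2\beta$ if $i\notin T$.

Consider the matrix $X$, with rows and columns indexed by $n$-element sets, given by
\[
X_{S,T}=\prod_{i\in S}g_{S,i}(y_T)^\lambda.
\]
Its diagonal entries are $1$. Each row lists the values of a polynomial of degree at most $\Delta$ at the Boolean points $y_T$. Hence
\begin{equation}\label{eq:rank}
\rank X\le\sum_{j=0}^{\Delta}\binom sj\le\left(\frac{es}\Delta\right)^\Delta.
\end{equation}

Next, fix $S$ and let $T$ be a uniformly random $n$-element set. For every set $J$ we have $\Pr[J\subseteq T]\le(n/m)^{|J|}$. Expanding the product below therefore gives
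\[
\E\left[|X_{S,T}|^2\right]\le2^{\lambda n}\,\E\left[\prod_{i\in S}\left(\beta^\lambda+\mathbf 1[i\in T]\right)\right]
\le2^{\lambda n}\left(\beta^\lambda+\frac nm\right)^n\le(4\beta)^{\lambda n}.
\]
So the Frobenius norm satisfies $\|X\|_F^2\le\binom mn^2(4\beta)^{\lambda n}$. The absolute value of the trace is at most the sum of the singular values, so $|\tr X|^2\le\rank X\cdot\|X\|_F^2$. Since $\tr X=\binom mn$, we conclude that $\rank X\ge(4\beta)^{-\lambda n}$.

Comparing with \eqref{eq:rank} and taking $\Delta$-th roots, we obtain
\[
s\ge\frac\Delta e(4\beta)^{-1/t}\ge\frac{\lambda tn}{4e}\,\beta^{-1/t}.
\]
The lemma follows because $\lambda\ge L/(2\log(1/\beta))$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:error}]
Apply Lemma~\ref{lm:lower} with $\beta=\epsilon$. Then $\beta^{-1/t}=1/\delta$ and $\log(1/\beta)=t\log(1/\delta)$.
\end{proof}

\end{document}
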